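\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\m}{\mathfrak m}
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Linear-Quadratic Control of Mean-Field Jump Diffusions\\ When the Mean Field Must Be Learned from the Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The optimal feedback of the mean-field linear-quadratic problem with jumps uses the mean of the population. We ask what is lost when the initial distribution of the population is unknown and each agent observes only its own state and its own noises. The coefficients are constant, the weights satisfy the usual positivity conditions, and the mean dynamics is controllable. Firstly, we find the exact value for every prior with finite second moment. If the mean field acts on an agent between jumps, nothing is lost. Otherwise the loss is given by a third Riccati equation. It is the same as if the whole initial distribution were disclosed at the agent's first jump involving the mean field, even when that jump carries a single real number. Secondly, we consider isotropic Gaussian populations in $\R^n$ whose agents feel the mean field only at jumps, through $r<n$ linear functionals. Under an observability condition, no optimal control exists and affine rules do not approach the value. Thirdly, under further rank conditions, bounded errors of size $\sigma$ in these jumps raise the value by $\sigma^{2r/n}$, up to a factor $\log^2(1/\sigma)$.
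\end{abstract}

\section{Introduction}

\subsection{Notations}

Fix $T>0$. A complete probability space carries a Brownian motion $W$, scalar for ease of notation, and an independent Poisson random measure $\mu$ on $Z\times(0,\infty)$ with intensity $\nu(d\theta)dt$, where $\nu(Z)<\infty$. The compensated measure is $\tilde\mu$. Independently of $(W,\mu)$, the space carries a random probability measure $\m$ on $\R^n$ and a random vector $\xi$ whose conditional law given $\m$ is $\m$, with $\E|\xi|^2<\infty$. We regard $\m$ as the initial distribution of an infinite population and $\xi$ as the initial state of one agent. The law of $\m$ is called the prior. We use the following notation.

\begin{itemize}
\item $\E^0=\E[\,\cdot\mid\m]$ is the population average, and $\zeta=\E^0\xi$.
\item $\{\mathscr F_t\}$ is the augmented filtration generated by $\m,\xi,W,\mu$, with $\m$ and $\xi$ measurable at time $0$.
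\item $M^2$ is the space of $\R^m$-valued $\mathscr F_t$-predictable processes with $\|u\|^2=\E\int_0^T|u|^2dt<\infty$.
\item $|y|^2_\Sigma=\langle\Sigma y,y\rangle$, $|y|_\infty$ is the maximum norm, and $e_i$ are the coordinate vectors.
\item $\hat A=A+\bar A$, and likewise for the other coefficients.
\item $f\lesssim g$ means $f\le cg$ with $c$ depending only on the data of the problem. We write $f\asymp g$ if $f\lesssim g\lesssim f$.
\item $\cT\varphi=\E^0\big[\E[\varphi\mid\xi]\big]$ is the average over the population of the agents' estimates of $\varphi$. On $L^2(\sigma(\m))$ it is the compression of an orthogonal projection, so it is self-adjoint and $0\le\cT\le I$. For a continuous matrix function $f$ on $[0,1]$, the operator $f(\cT)$ is defined entry by entry by the spectral theorem.
\end{itemize}

\subsection{Formulation of Problem}

We take the system and cost of Tang and Meng \cite{TM}, with the expectation replaced by $\E^0$. For $u\in M^2$ write
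\[
x(t)=\E^0X(t),\qquad \bar u(t)=\E^0u(t),\qquad z(t)=(x(t),\bar u(t))\in\R^{n+m}.
\]
We call $z$ the mean field. Collecting the terms that contain it in a process $Y$, the state equation is
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=(AX+Bu)dt+(CX+Du)dW+\int_Z\big(E(\theta)X(t-)+F(\theta)u\big)\tilde\mu(d\theta,dt)+dY,\\
dY&=(\bar Ax+\bar B\bar u)dt+(\bar Cx+\bar D\bar u)dW+\int_Z\big(\bar E(\theta)x+\bar F(\theta)\bar u\big)\tilde\mu(d\theta,dt),\\
X(0)&=\xi,\qquad Y(0)=0.
\end{aligned}\right.
\end{equation}
The cost is
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^T\big(|X|_Q^2+|x|^2_{\bar Q}+|u|_N^2+|\bar u|^2_{\bar N}\big)dt+|X(T)|_G^2+|x(T)|^2_{\bar G}\Big].
\end{equation}

An agent knows the prior, but not $\m$. It observes its own state, actions and noises $W,\mu$. By \eqref{state}, the state tells it exactly $\xi$ and $Y$. We therefore call $u\in M^2$ \emph{admissible} if it is predictable for the augmented filtration $\{\mathscr G_t\}$ generated by $\xi,W,\mu$ and the process $Y$ that $u$ produces. The set of admissible controls is $\mathcal A$. The filtration depends on the control, so the population can signal to its members through the mean field.

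\begin{pro}\label{pro}
Find $V=\inf_{u\in\mathcal A}J(u)$, and decide whether the infimum is attained.
\end{pro}

If $\m$ is a fixed point mass, this is the problem of \cite{TM}. The following two assumptions hold throughout.

\begin{ass}\label{a1}
The coefficients are deterministic and do not depend on time, and $E,\bar E,F,\bar F$ are square integrable for $\nu$. The weights are symmetric, with $Q,\hat Q,G,\hat G\ge0$ and $N,\hat N>0$.
\end{ass}

\begin{ass}\label{a2}
The pair $(\hat A,\hat B)$ is controllable.
\end{ass}

Put $K(\theta)=(\bar E(\theta),\bar F(\theta))$, $K_d=(\bar A,\bar B)-\int_ZK\,d\nu$ and $K_w=(\bar C,\bar D)$. Then
\begin{equation}\label{Y}
dY=K_dz\,dt+K_wz\,dW+\int_ZK(\theta)z\,\mu(d\theta,dt).
\end{equation}
Let $K_c$ be the matrix obtained by stacking $K_d$ and $K_w$. The condition $K_c=0$ says that the mean field does not act on the agent between jumps. A jump is \emph{informative} if its mark lies in $Z_1=\{\theta:K(\theta)\ne0\}$. We write $\lambda=\nu(Z_1)$, and $\tau$ for the time of the first informative jump, with $\tau=\infty$ if $\lambda=0$.

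\begin{lem}\label{wp}
For every $u\in M^2$, equation \eqref{state} has a unique solution with $\E\sup_t|X(t)|^2<\infty$. Moreover $\dot x=\hat Ax+\hat B\bar u$ and $x(0)=\zeta$.
\end{lem}

\begin{proof}
Since $\E^0$ is a contraction of $L^2$, the usual Picard iteration applies. Since $\m$ is $\mathscr F_0$-measurable, $\E^0$ annihilates the stochastic integrals.
\end{proof}

\subsection{Related Development and Contributions}

Yong \cite{Y} solved the mean-field linear-quadratic problem by two Riccati equations, and Tang and Meng \cite{TM} extended the solution to jump diffusions. Arabneydi and Mahajan \cite{AM} showed that linear rules are optimal for teams which share the mean field. In these works the mean is observed, or it can be computed from a known initial law.

Bertucci \cite{Be} studied mean field games in which the initial distribution is unknown. His players either learn nothing or all observe the same payments. Bayesian learning in such games is studied in \cite{SZ}, and mean-field control with a common hidden state in \cite{BK}. The work closest to ours is that of Jin, Ren, Yao and Zhang \cite{JRYZ}. In their linear-quadratic game the agents act on wrong values of the initial mean. In the deterministic case, the errors can be recovered from a private trajectory exactly when a Gramian is nonsingular. The rule used before the recovery is prescribed. Here we optimize over all rules, including those that shape what other agents observe. We know of no earlier exact value for a mean-field problem with such private, control-dependent observations in which the lack of information has a positive cost.

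Under Assumptions \ref{a1} and \ref{a2} we prove the following. Let $V_*$ be the value when $\m$ is known. Section 2 introduces a third Riccati equation, whose solution $\Gamma(t,\rho)$ depends on a parameter $\rho\in[0,1]$. Section 3 shows that, for every prior,
\[
V=V_*\quad\text{if }K_c\ne0,\qquad\qquad V=V_*+\E\langle\Gamma(0,\cT)\zeta,\zeta\rangle\quad\text{if }K_c=0.
\]
In the second case the value is what it would be if each agent were told $\m$ at time $\tau$, whatever the rank of $K(\theta)$. Section 4 treats isotropic Gaussian priors with $K_c=0$, jumps of rank $r<n$ and an observability condition. There the existence theorem of \cite{TM} fails, and affine rules stay away from the value. Under two more rank conditions, we determine the cost of errors of size $\sigma$ in the jumps: it is $\sigma^{2r/n}$, up to logarithms. In that setting, therefore, the value formula does not depend on infinitely precise observations. We do not treat finite populations, or agents who cannot observe their own noises.

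Several of our tools have a history. Witsenhausen \cite{Wi} found that signalling can make linear rules suboptimal, and Mitter and Sahai \cite{MS} obtained unbounded ratios by quantization. Hiding a message in a small perturbation of an action goes back to Bismut \cite{Bi} and to Sandell and Athans \cite{SA}; see also \cite{CW}. Sending several coordinates through one number is discussed by Shannon \cite{Sh}. Our lower bound is a quadratic team problem in the sense of Radner \cite{R}, with information arriving at a Poisson time as in \cite{MR}, and operators like $\cT$ appear in \cite{Sa}. The difficulty here is that no agent initially knows the message, and that the signal is an average of the actions of informed and uninformed agents.

\section{Three Riccati Equations and a Lower Bound}

We first recall the two Riccati equations of \cite{Y,TM}, normalized so that no factor $2$ occurs. Set
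\begin{align*}
\Sigma_0&=N+D^\top PD+\int_ZF^\top PF\,d\nu,& H_0&=B^\top P+D^\top PC+\int_ZF^\top PE\,d\nu,\\
\Sigma_1&=\hat N+\hat D^\top P\hat D+\int_Z\hat F^\top P\hat F\,d\nu,& H_1&=\hat B^\top\Pi+\hat D^\top P\hat C+\int_Z\hat F^\top P\hat E\,d\nu.
\end{align*}
The equations are
\begin{align}
&\dot P+PA+A^\top P+C^\top PC+\int_ZE^\top PE\,d\nu+Q-H_0^\top\Sigma_0^{-1}H_0=0,&&P(T)=G,\label{P}\\
&\dot\Pi+\Pi\hat A+\hat A^\top\Pi+\hat C^\top P\hat C+\int_Z\hat E^\top P\hat E\,d\nu+\hat Q-H_1^\top\Sigma_1^{-1}H_1=0,&&\Pi(T)=\hat G.\label{Pi}
\end{align}
Both have unique nonnegative solutions on $[0,T]$. Indeed, expanding the entries of $E,F$ in an orthonormal basis of their span in $L^2(\nu)$ turns \eqref{P} into the standard Riccati equation with finitely many Brownian motions \cite{Ta}. Given $P$, equation \eqref{Pi} belongs to a deterministic problem with nonnegative cost and positive control weight. Define the continuous matrix functions
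\[
\Theta_i=-\Sigma_i^{-1}H_i\quad(i=0,1),\qquad \Delta=\Theta_1-\Theta_0,\qquad A_0=\hat A+\hat B\Theta_0.
\]
The feedback of \cite{TM} is $u=\Theta_0X(t-)+\Delta x$. An agent can always apply the first term. We therefore describe a control by its \emph{offset}
\[
w(t)=u(t)-\Theta_0(t)X(t-),\qquad v(t)=\E^0w(t).
\]
By Lemma \ref{wp},
\begin{equation}\label{mean}
\dot x=A_0x+\hat Bv,\qquad x(0)=\zeta,\qquad z=(x,\Theta_0x+v).
\end{equation}

\begin{lem}\label{red}
The map $u\mapsto w$ is a bijection of $M^2$, and $u$ is admissible if and only if $w$ is $\mathscr G_t$-predictable. Moreover $J(u)=V_*+\cR(w)$, where
\begin{equation}\label{regret}
V_*=\E|\xi-\zeta|^2_{P(0)}+\E|\zeta|^2_{\Pi(0)},\qquad
\cR(w)=\E\int_0^T\big(|w-v|^2_{\Sigma_0}+|v-\Delta x|^2_{\Sigma_1}\big)dt.
\end{equation}
\end{lem}

\begin{proof}
Given $w$, substituting $u=\Theta_0X(t-)+w$ in \eqref{state} gives a uniquely solvable equation of the same type. If either $u$ or $w$ is $\mathscr G_t$-predictable, the first line of \eqref{state} is a linear equation with $\mathscr G_t$-adapted data. Then $X$ is $\mathscr G_t$-adapted, and both $u$ and $w$ are $\mathscr G_t$-predictable.

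Let $\tilde X=X-x$ and $\tilde u=u-\bar u$. The drift of $\tilde X$ is $A\tilde X+B\tilde u$. Its diffusion coefficient is $C\tilde X+D\tilde u+\hat Cx+\hat D\bar u$, and its jump coefficient is analogous. Products of $(\tilde X,\tilde u)$ with $(x,\bar u)$ have mean zero. Put
\[
\Upsilon=|\hat Cx+\hat D\bar u|_P^2+\int_Z|\hat Ex+\hat F\bar u|_P^2\,d\nu .
\]
It\^o's formula, \eqref{P} and \eqref{Pi} give
\begin{align*}
\tfrac d{dt}\E|\tilde X|_P^2+\E\big(|\tilde X|_Q^2+|\tilde u|_N^2\big)&=\E|\tilde u-\Theta_0\tilde X|^2_{\Sigma_0}+\E\Upsilon,\\
\tfrac d{dt}\E|x|_\Pi^2+\E\big(|x|_{\hat Q}^2+|\bar u|_{\hat N}^2\big)&=\E|\bar u-\Theta_1x|^2_{\Sigma_1}-\E\Upsilon.
\end{align*}
Add and integrate, using $\tilde u-\Theta_0\tilde X=w-v$ and $\bar u-\Theta_1x=v-\Delta x$.
\end{proof}

From now on we identify controls with their offsets. Admissibility is a fixed-point condition, since $Y$ depends on $w$. Our lower bounds hold in this wide class, and our upper bounds use only controls without any circularity. We call $w\in M^2$ \emph{sequential} if there is a finite partition of $(0,T]$ such that, on each block $(t_j,t_{j+1}]$, $w(t)$ is a measurable function of $t$, $\xi$ and the paths of $W,\mu,Y$ up to $t_j$. Such a rule determines its mean field block by block, and it is admissible.

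We now introduce the third equation. For $\rho\in[0,1]$ let
\[
s(t,\rho)=1-(1-\rho)e^{-\lambda t},\qquad\Lambda=(1-s)\Sigma_0+s\Sigma_1,
\]
and consider
\begin{equation}\label{Gamma}
\left\{\begin{aligned}
&\dot\Gamma+\Gamma A_0+A_0^\top\Gamma+\Delta^\top\Sigma_1\Delta
-s\,(\Gamma\hat B-\Delta^\top\Sigma_1)\Lambda^{-1}(\hat B^\top\Gamma-\Sigma_1\Delta)=0,\\
&\Gamma(T,\rho)=0.
\end{aligned}\right.
\end{equation}

\begin{lem}
Equation \eqref{Gamma} has a unique solution on $[0,T]$. It is nonnegative and continuous in $(t,\rho)$, and $\Gamma(\cdot,1)=0$.
\end{lem}

\begin{proof}
After expansion, \eqref{Gamma} is a classical Riccati equation with drift matrix $A_0+s\hat B\Lambda^{-1}\Sigma_1\Delta$, quadratic term $-s\Gamma\hat B\Lambda^{-1}\hat B^\top\Gamma$ and state weight $\Delta^\top(\Sigma_1-s\Sigma_1\Lambda^{-1}\Sigma_1)\Delta$. This weight is nonnegative because $\Lambda\ge s\Sigma_1$, and it vanishes when $s=1$. All coefficients are continuous in $(t,\rho)$.
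\end{proof}

Define $\Psi,\Phi,L$, as functions of $(t,\rho)$, by
\[
\Psi=\Lambda^{-1}(\Sigma_1\Delta-\hat B^\top\Gamma),\qquad
\dot\Phi=(A_0+s\hat B\Psi)\Phi,\quad\Phi(0,\rho)=I,\qquad L=\Psi\Phi,
\]
and put
\begin{equation}\label{wstar}
\varphi(t)=L(t,\cT)\zeta,\qquad w^*(t)=\one_{\{\tau\ge t\}}\E[\varphi(t)\mid\xi]+\one_{\{\tau<t\}}\varphi(t).
\end{equation}
Let $\mathcal L$ be the space of $w\in M^2$ such that, for almost every $t$, $w(t)\one_{\{\tau\ge t\}}$ is almost surely a function of $(\xi,W,\mu)$. These are the controls of an agent who is told $\m$ at time $\tau$. Clearly $w^*\in\mathcal L$.

\begin{thm}\label{lower}
For $w\in\mathcal L$,
\begin{equation}\label{gap}
\cR(w)-\E\langle\Gamma(0,\cT)\zeta,\zeta\rangle\asymp\|w-w^*\|^2.
\end{equation}
If $K_c=0$, every admissible control belongs to $\mathcal L$.
\end{thm}

\begin{proof}
The time $\tau$ is independent of $(\m,\xi)$, so $v^*(t):=\E^0w^*(t)=s(t,\cT)\varphi(t)$. The corresponding solution of \eqref{mean} is $x^*(t)=\Phi(t,\cT)\zeta$. Put $p=\Gamma(t,\cT)x^*$ and $d=v^*-\Delta x^*$. Equation \eqref{Gamma} and the definition of $\Psi$ give
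\begin{equation}\label{adj}
\dot p=-A_0^\top p+\Delta^\top\Sigma_1d,\qquad p(T)=0,\qquad
\Sigma_0(\varphi-v^*)+\Sigma_1d+\hat B^\top p=0.
\end{equation}
These are identities between matrix functions of $\rho$, evaluated at $\cT$ and applied to $\zeta$.

Let $w\in\mathcal L$, with $v$ and $x$ as in \eqref{mean}. Since $\E[\varphi\mid\xi,W,\mu]=\E[\varphi\mid\xi]$, we have $\E\langle\Sigma_0w^*,w\rangle=\E\langle\Sigma_0\varphi,w\rangle$ for almost every $t$. Hence
\[
\E\langle\Sigma_0(w^*-v^*),w-v\rangle=\E\langle\Sigma_0(w^*-v^*),w\rangle=\E\langle\Sigma_0(\varphi-v^*),v\rangle.
\]
By \eqref{adj} and \eqref{mean},
\[
\E\langle\Sigma_0(\varphi-v^*),v\rangle+\E\langle\Sigma_1d,v-\Delta x\rangle=-\tfrac d{dt}\E\langle p,x\rangle.
\]
Therefore
\[
\E\int_0^T\big(\langle\Sigma_0(w^*-v^*),w-v\rangle+\langle\Sigma_1d,v-\Delta x\rangle\big)dt=\E\langle\Gamma(0,\cT)\zeta,\zeta\rangle
\]
for every $w\in\mathcal L$, including $w^*$. Expanding the squares, the left side of \eqref{gap} equals
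\[
\E\int_0^T\big(|w'-v'|^2_{\Sigma_0}+|v'-\Delta x'|^2_{\Sigma_1}\big)dt,\qquad (w',v',x')=(w-w^*,v-v^*,x-x^*).
\]
Here $x'(0)=0$, so $v'\mapsto v'-\Delta x'$ is the identity minus a Volterra operator with bounded kernel. It is bounded and has a bounded inverse. Since $\|w'\|^2=\|w'-v'\|^2+\|v'\|^2$, we obtain \eqref{gap}.

If $K_c=0$, then $Y=0$ on $[0,\tau)$ by \eqref{Y}. An admissible $w(t)$ is a function of $\xi$ and of $W,\mu,Y$ before time $t$. On $\{\tau\ge t\}$ it is thus a function of $(\xi,W,\mu)$.
\end{proof}

\section{Signalling Controls and the Value}

We approach $w^*$ in two stages. In a short survey, small actions of all agents make finitely many moments of $\m$ visible to the rare agents who jump many times. These agents then correct the mean field slightly, so that one observation of it identifies the rounded moments.

We use the following consequence of Assumption \ref{a2}. The system $\dot x=\hat Ax+\hat B\bar u$, with state $(x,\bar u)$ and control $\dot{\bar u}$, is controllable by the Hautus test. Hence:
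\begin{itemize}
\item[(I)] From any initial $x$, a continuous $\bar u$ can be chosen so that $z=(x,\bar u)$ takes prescribed values at finitely many prescribed later times.
\end{itemize}

\begin{lem}\label{survey}
Let $g(\xi)\in\R^k$ be square integrable, with first $n$ coordinates equal to $\xi$, and let $M=\E^0g(\xi)$. For every $\eps\in(0,T)$ there is a continuous $\alpha:[0,\eps]\to\R^{m\times k}$, of arbitrarily small supremum norm, with the following properties when $w(t)=\alpha(t)g(\xi)$ on $(0,\eps]$.
\begin{itemize}
\item[(i)] If $K_c\ne0$, then $M$ is a function of the observations up to time $\eps$.
\item[(ii)] If $K_c=0$ and $\lambda>0$, the same is true on an event $\cE$ of positive probability which is determined by $\mu$ up to time $\eps$.
\end{itemize}
\end{lem}

\begin{proof}
We have $v=\alpha M$, and $\zeta$ is part of $M$. By \eqref{mean}, $z(t)=S_\alpha(t)M$ for a deterministic matrix $S_\alpha(t)$, continuous in $t$ and affine in $\alpha$. Choose $z_0\in\R^{n+m}$ with $K_cz_0\ne0$ in case (i), and with $\nu\{K(\theta)z_0\neq0\}>0$ in case (ii). Take distinct times $s_1,\dots,s_k\in(0,\eps)$. Applying (I) to each column gives a continuous $\alpha$ with $S_\alpha(s_i)=z_0e_i^\top$ for all $i$. For real $\gamma$ define, in the two cases respectively,
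\[
\mathsf G(\gamma)=\int_0^\eps S_{\gamma\alpha}^\top K_c^\top K_cS_{\gamma\alpha}\,dt,\qquad
\mathsf G(\gamma)=\int_0^\eps\!\!\int_ZS_{\gamma\alpha}^\top K(\theta)^\top K(\theta)S_{\gamma\alpha}\,\mu(d\theta,dt).
\]

Under the control $\gamma\alpha g(\xi)$, the vector $\mathsf G(\gamma)M$ is observed. Indeed, the jumps of $Y$ are the vectors $K(\theta)z(t)$. The covariation of $Y$ with $W$ gives $K_wz$, and \eqref{Y} then gives $K_dz$. So $M$ is known whenever $\det\mathsf G(\gamma)\ne0$.

In case (i), $\mathsf G(1)>0$ by continuity. In case (ii), choose $l$ so that the set of marks with $|K(\theta)z_0|\ge1/l$ and $|K(\theta)|\le l$ has positive measure. Then $\mathsf G(1)>0$ if a jump with such a mark occurs close enough to each $s_i$, and this has positive probability. The determinant is a polynomial in $\gamma$. By Fubini's theorem,
\[
\PP(\det\mathsf G(\gamma)\ne0)\ge\PP(\det\mathsf G(1)\ne0)
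\]
for almost every $\gamma$. Replace $\alpha$ by $\gamma\alpha$ for a small such $\gamma$, and take $\cE=\{\det\mathsf G(\gamma)\neq0\}$.
\end{proof}

\begin{lem}\label{onejump}
If $K_c=0$, then $w^*$ is a limit in $M^2$ of sequential controls.
\end{lem}

\begin{proof}
If $\lambda=0$, then $w^*$ is a function of $(t,\xi)$ and is itself sequential. Let $\lambda>0$.

\emph{Step 1: reduction to finitely many moments.} Take a partition $2\eps=t_0<t_1<\dots<t_{\bar\jmath}=T$. Let $\tau'$ be the time of the first informative jump after $2\eps$, and put $\pi_j=\PP(\tau'>t_j)$. Consider the process which vanishes on $(0,2\eps]$ and equals
\[
\one_{\{\tau'>t_j\}}\E[\varphi(t_j)\mid\xi]+\one_{\{\tau'\le t_j\}}\varphi(t_j)\qquad\text{on }(t_j,t_{j+1}].
\]
Since $\varphi$ is continuous in $L^2$, this process tends to $w^*$ as $\eps$ and the mesh tend to zero. Fix $\eps$ and the partition.

The $\sigma$-field of $\m$ is generated by countably many variables $\E^0f(\xi)$ with $f$ bounded. By martingale convergence and the density of Lipschitz functions, the $\varphi(t_j)$ can be approximated in $L^2$ by Lipschitz functions $b_j(M)$ of one finite vector $M=\E^0g(\xi)\in\R^k$. Enlarge $g$ so that it begins with $\xi$ and $\E[\varphi(t_j)\mid\xi]=a_jg(\xi)$ for constant matrices $a_j$. With $\alpha$ and $\cE$ from Lemma \ref{survey}, define
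\[
w^1(t)=\begin{cases}\alpha(t)g(\xi),&0<t\le\eps,\\ 0,&\eps<t\le2\eps,\\
\one_{\{\tau'>t_j\}}a_jg(\xi)+\one_{\{\tau'\le t_j\}}b_j(M),&t_j<t\le t_{j+1}.\end{cases}
\]
Such processes come arbitrarily close to $w^*$. It suffices to approximate one of them, which we now fix.

On the three ranges of $t$, the average of $w^1$ is $\alpha(t)M$, $0$ and $\pi_ja_jM+(1-\pi_j)b_j(M)$. Call it $v^1(t;M)$, and let $x^1(t;M)$ and $z^1(t;M)$ be given by \eqref{mean}. These formulas make sense for every vector of $\R^k$ in place of $M$. They are Lipschitz in that vector, uniformly in $t$.

\emph{Step 2: a code.} By (I) and polynomial approximation, there is a polynomial $\check u$ whose trajectory $\check z=(\check x,\check u)$ on $[2\eps,T]$, started from $\check x(2\eps)=0$, lies in no proper subspace of $\R^{n+m}$. Put $\check v=\check u-\Theta_0\check x$. For $\theta\in Z_1$, the function $K(\theta)\check z(\cdot)$ is analytic and not identically zero, so it has finitely many zeros.

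Let $h>0$. For $q\in h\mathbb Z^k$ choose a number $\delta_q\in(0,h)$, and set
\[
z_q(t)=z^1(t;q)+\delta_q\check z(t).
\]
Suppose the $\delta_q$ are drawn independently and uniformly. For each $(t,\theta)$ with $K(\theta)\check z(t)\ne0$, the countably many vectors $K(\theta)z_q(t)$ are then almost surely distinct. By Fubini's theorem there is a deterministic choice of the $\delta_q$ such that
\begin{equation}\label{inj}
q\mapsto K(\theta)z_q(t)\ \text{ is injective for $dt\otimes\nu$-almost every }(t,\theta)\in(2\eps,T]\times Z_1.
\end{equation}

\emph{Step 3: the control.} Let $q$ be the point of $h\mathbb Z^k$ nearest to $M$, with a fixed rule for ties. Define a function $c$ of $(t,M)$ as follows. On $(0,\eps]$ let $c=0$. On $(\eps,2\eps]$ let $c$ be the control of least $L^2$ norm that steers $\dot y=A_0y+\hat Bc$ from $0$ to $x^1(2\eps;q)-x^1(2\eps;M)$. It exists because feedback preserves controllability. On $(t_j,t_{j+1}]$ let
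\[
c(t)=\pi_ja_j(q-M)+\delta_q\check v(t).
\]
Then $\int_0^T|c|^2dt=O(h^2)$, uniformly in $M$. Let $\beta=\PP(\cE)$. Obtain $w$ from $w^1$ by replacing $b_j(M)$ with $b_j(q)$ and adding $\beta^{-1}\one_\cE\,c(t)$. Since $\beta$ does not depend on $h$, we have $\|w-w^1\|=O(h)$.

It remains to show that $w$ is sequential. The event $\cE$ is independent of $\m$, so the added term has average $c$. Consequently $x(2\eps)=x^1(2\eps;q)$, and $v=v^1(\cdot;q)+\delta_q\check v$ after time $2\eps$. Thus $z=z_q$ on $(2\eps,T]$. By \eqref{inj}, the time, the mark and the jump of $Y$ at $\tau'$ determine $q$ almost surely on $\{\tau'\le T\}$. Hence $\one_{\{\tau'\le t_j\}}b_j(q)$ is known at time $t_j$. By Lemma \ref{survey}, the function $\one_\cE\,c(\cdot)$ is known at time $\eps$. So $w$ is sequential, and we let $h\to0$.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold, and let the prior be arbitrary with $\E|\xi|^2<\infty$. Then
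\begin{equation}\label{value}
V=\E|\xi-\zeta|^2_{P(0)}+\E|\zeta|^2_{\Pi(0)}+
\begin{cases}0,&K_c\ne0,\\ \E\langle\Gamma(0,\cT)\zeta,\zeta\rangle,&K_c=0.\end{cases}
\end{equation}
The infimum over sequential controls is the same. If $K_c=0$, every minimizing sequence of offsets converges to $w^*$, and an optimal control exists if and only if $w^*$ is admissible.
\end{thm}

\begin{proof}
For $K_c=0$, combine Lemma \ref{red}, Theorem \ref{lower} and Lemma \ref{onejump}.

Let $K_c\ne0$. Use Lemma \ref{survey}(i) with $g(\xi)=\xi$ and $|\alpha|\le1$. At time $\eps$ every agent knows $\zeta$, and hence $x(\eps)$. It can then solve $\dot x=(A_0+\hat B\Delta)x$ and use $w=\Delta x$ on $(\eps,T]$. This control is sequential, and the integrand of $\cR$ vanishes after $\eps$. Therefore $0\le\cR(w)\lesssim\eps$.
\end{proof}

\begin{rmk}
Suppose that $\E[\zeta\mid\xi]=\rho\xi+(1-\rho)\E\xi$ for a number $\rho\in[0,1]$. Then $\cT$ acts as $\rho$ on $\zeta-\E\zeta$ and as $1$ on constants. The last term of \eqref{value} becomes $\tr(\Gamma(0,\rho)\operatorname{Cov}\zeta)$. This covers the Gaussian prior below. It also covers a Dirichlet process prior with concentration $a$, for which $\rho=1/(1+a)$.
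\end{rmk}

\section{Nonexistence of Optimal Controls and the Cost of Noisy Jumps}

In this section we specialize as follows.

\begin{ass}\label{a3}
\begin{itemize}
\item[(a)] $\m=\mathcal N(\zeta,(1-\rho)I)$ and $\zeta\sim\mathcal N(0,\rho I)$, where $0<\rho<1$.
\item[(b)] $K_c=0$, $\lambda>0$ and $K(\theta)=b(\theta)K_0$. Here $K_0=(E_0,F_0)\in\R^{r\times(n+m)}$ has rank $r<n$, and $b(\theta)\in\R^{n\times r}$ is injective for $\theta\in Z_1$.
\item[(c)] The only solution of $\dot y=A_0y$ with $\Delta y\equiv0$ on $[0,T]$ is $y=0$.
\end{itemize}
\end{ass}

Condition (c) says that the feedback of \cite{TM} uses every direction of the initial mean. Given $\xi$, the vector $\zeta$ has law $\mathcal N(\rho\xi,\rho(1-\rho)I)$. Thus $\cT\zeta=\rho\zeta$. Dropping $\rho$ from the notation, we have
\begin{equation}\label{wG}
w^*(t)=L(t)\big(\one_{\{\tau\ge t\}}\rho\xi+\one_{\{\tau<t\}}\zeta\big),\qquad V=V_*+\rho\tr\Gamma(0).
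\end{equation}

We also allow errors in the jumps. Attach to each jump an independent vector $U$, uniform on $[-1,1]^r$, and add $\sigma b(\theta)U$ to the jump of $Y$, where $0\le\sigma<1$. These vectors are included in $\mathscr F_t$, while $\mathscr G_t$ is still generated by $\xi,W,\mu,Y$. An informative jump at time $t$ then gives the agent exactly the \emph{reading}
\[
y=K_0z(t)+\sigma U\in\R^r.
\]
Let $J_\sigma$ and $V_\sigma$ be the cost and the value, so that $V_0=V$. The errors are centered and independent of the past. They leave \eqref{mean} unchanged, and in Lemma \ref{red} they only add $\kappa\sigma^2$ to the cost, where $\kappa=\frac13\int_0^T\!\int_Z\tr(b^\top Pb)\,d\nu\,dt$. The proof of Theorem \ref{lower} is unchanged. Hence, for admissible controls,
\begin{equation}\label{gapG}
J_\sigma(u)-V-\kappa\sigma^2\asymp\|w-w^*\|^2.
\end{equation}
Here and below, implied constants do not depend on $\sigma$.

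\subsection{Affine Rules and Nonexistence}

\begin{lem}\label{est}
Let Assumption \ref{a3} hold. There is $T_1\in(0,T)$ with the following property. Let $\mathcal O$ be the event that exactly one informative jump occurs in $(0,T]$ and that $\tau\le T_1$. Let $y$ be the reading at $\tau$. For every admissible $w$ there is a measurable function $\hat\zeta$ of $(\xi,W,\mu,y)$ such that
\[
\E\big[|\hat\zeta-\zeta|^2\,\big|\,\mathcal O\big]\lesssim\|w-w^*\|^2.
\]
\end{lem}

\begin{proof}
Suppose that $L(\cdot)x_0\equiv0$, and put $x=\Phi x_0$ and $p=\Gamma x$. Then $\dot x=A_0x$. The identities \eqref{adj} give $\hat B^\top p=\Sigma_1\Delta x$ and $\dot p=-(A_0+\hat B\Delta)^\top p$, with $p(T)=0$. So $p\equiv0$ and $\Delta x\equiv0$, and (c) gives $x_0=0$. It follows that $\mathsf G=\int_{T_1}^TL^\top L\,dt>0$ for some $T_1>0$.

Take $\hat\zeta=\mathsf G^{-1}\int_{T_1}^TL^\top w\,dt$. On $\mathcal O$ the path of $Y$ is determined by $(\mu,y)$, so $\hat\zeta$ has the required form. By \eqref{wG}, on $\mathcal O$ we have $\hat\zeta-\zeta=\mathsf G^{-1}\int_{T_1}^TL^\top(w-w^*)dt$. Finally, $\PP(\mathcal O)>0$.
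\end{proof}

Call an admissible control \emph{affine} if its mean field $z(t)$ is an affine function of $\zeta$. This includes every sequential rule that is affine in $(\xi,Y)$, with coefficients depending on $(W,\mu)$. Let $V_{\rm aff}$ be the infimum of $J$ over affine controls.

\begin{thm}\label{nonex}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a3} hold, and let $\sigma=0$. Then $V_{\rm aff}>V$, and Problem \ref{pro} has no optimal control.
\end{thm}

\begin{proof}
Take an affine control and condition on $(\xi,W,\mu)$. Then $\zeta$ is Gaussian with covariance $\rho(1-\rho)I$, and $y$ consists of $r$ affine functions of $\zeta$. Therefore
\[
\E\big[|\hat\zeta-\zeta|^2\,\big|\,\mathcal O\big]\ge\rho(1-\rho)(n-r).
\]
Lemma \ref{est} and \eqref{gapG} give $V_{\rm aff}>V$. An optimal control would have offset $w^*$, whose mean field is linear in $\zeta$. It would thus be affine, which is impossible.
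\end{proof}

\begin{rmk}\label{ex}
The ratio $V_{\rm aff}/V$ can be large. Let $m=n\ge2$ and $B=N=\bar G=I$. Let $\nu$ give mass $\lambda/2$ to each point of $Z=\{-1,1\}$, let $\bar F(\theta)=\theta e_1e_1^\top$, and let all other coefficients vanish. Then $P=0$ and $\Delta=-\Pi=-(1+T-t)^{-1}I$, so Assumption \ref{a3} holds with $r=1$. Equation \eqref{Gamma} gives
\[
\Gamma+\Pi=\Big(1+\int_t^Ts\Big)^{-1}I,\qquad L=-\Big(1+\int_0^Ts\Big)^{-1}I,\qquad V=\frac{n\rho}{1+\int_0^Ts}.
\]
Take $T=n$, $\rho=1/n$ and $\lambda=2/n$. Then $\E|\zeta|^2=1$ and $\int_0^Ts\ge n/2$, so $V\le2/n$.

For an affine control, each jump reveals at most one linear functional of $\zeta$. Hence $\zeta_t=\E[\zeta\mid\mathscr G_{t-}]$ satisfies $\E|\zeta_t|^2\le n\rho^2+\rho\lambda t$, and $\E\int_0^T|\zeta_t|^2dt\le2$. Use $|x(T)|^2\ge\frac23\langle x(T),\zeta\rangle-\frac19|\zeta|^2$ and $x(T)=\zeta+\int_0^T\bar u\,dt$. This gives
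\[
J(u)\ge\frac59+\E\int_0^T\Big(|u|^2+\frac23\langle u,\zeta_t\rangle\Big)dt\ge\frac59-\frac29=\frac13.
\]
Thus $V_{\rm aff}/V\ge n/6$.
\end{rmk}

\subsection{The Sharp Exponent for Noisy Jumps}

The mean field $z^*$ of $w^*$ satisfies $K_0z^*(t)=\Xi(t)\zeta$, where
\[
\Xi=H\Phi+sF_0L,\qquad H=E_0+F_0\Theta_0.
\]

\begin{ass}\label{a4}
The matrix $F_0$ has rank $r$, and $\Xi(t)$ has rank $r$ for every $t\in[0,T]$.
\end{ass}

This holds in the example of Remark \ref{ex}, where $F_0=e_1^\top$ and $\Xi=s\,e_1^\top L$.

\begin{thm}\label{rate}
Let Assumptions \ref{a1}, \ref{a2}, \ref{a3} and \ref{a4} hold. For all small $\sigma>0$,
\[
\sigma^{2r/n}\lesssim V_\sigma-V\lesssim\sigma^{2r/n}\log^2(1/\sigma).
\]
The upper bound is achieved by sequential controls. The lower bound does not need Assumption \ref{a4}.
\end{thm}

The control of Lemma \ref{onejump} is too expensive for this bound, because a tiny fraction of the population makes the whole correction. We will instead let each reading carry both the rounded value of $\zeta$ and a noisy, unbiased estimate of one coordinate of the rounding error. Every agent who has had such a reading can then share in the correction, and the estimation errors cancel in the population average.

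\begin{proof}
\emph{Lower bound.} By \eqref{gapG} we may assume that $\|w-w^*\|\le1$. Then $\E\int_0^T|z|^2dt\lesssim1$. Given $\mathcal O$, the time $\tau$ is uniform on $(0,T_1]$ and independent of $\zeta$. So there is a constant $y_0$ with $\PP(|y|>y_0\mid\mathcal O)\le1/4$.

Given $(\zeta,\xi,W,\mu)$, the reading $y$ has density at most $(2\sigma)^{-r}$. Given $(\xi,W,\mu)$, the vector $\zeta$ has a bounded density. Hence, for $a>0$,
\[
\PP\big(|\hat\zeta-\zeta|\le a,\ |y|\le y_0\,\big|\,\mathcal O\big)
\le(2\sigma)^{-r}\int_{|y'|\le y_0}\PP\big(|\hat\zeta(\xi,W,\mu,y')-\zeta|\le a\,\big|\,\mathcal O\big)dy'
\lesssim\sigma^{-r}a^n.
\]
If $a$ is a small multiple of $\sigma^{r/n}$, this probability is at most $1/4$. Then $\E[|\hat\zeta-\zeta|^2\mid\mathcal O]\ge a^2/2$. Lemma \ref{est} and \eqref{gapG} give the lower bound.

\emph{Upper bound.} Set
\[
\ell=\log(1/\sigma),\qquad R=3\sqrt\ell,\qquad a^n=c_1\sigma^rR^{n-r},\qquad\eps=\sigma^6,
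\]
where the constant $c_1$ is chosen in Step 1. As $\sigma\to0$ we have $a\to0$ and $a/\sigma\to\infty$. Let $\mathcal Q=a\mathbb Z^n\cap[-R-a,R+a]^n$. Write $\zeta=q+\delta$, where $q$ is the nearest point of $a\mathbb Z^n$, so that $|\delta|_\infty\le a/2$. Call $\zeta$ \emph{good} if $|\zeta|_\infty\le R$ and $|\delta|_\infty<a/2-\sigma^3$. The first condition fails with probability at most $2n\sigma^{9/2}$, and the second with probability $\lesssim\sigma^3/a\le\sigma^2$. Using the Cauchy--Schwarz inequality on $\{|\zeta|_\infty>R\}$, we get
\begin{equation}\label{bad}
\E\big[(R^2+|\zeta|^2)\one_{\{\zeta\text{ not good}\}}\big]\lesssim\sigma^2\ell.
\end{equation}

\emph{Step 1: codewords.} For each $t$ we assign distinct points $k_q(t)\in4\sigma\mathbb Z^r$ to the $q\in\mathcal Q$, with
\[
|k_q(t)-\Xi(t)q|_\infty\le a.
\]
Each $q$ has at least $(a/4\sigma)^r$ candidates. It shares a candidate with $q'$ only if $|\Xi(t)(q'-q)|_\infty\le2a$. The $r$-th singular value of $\Xi(t)$ is bounded below on $[0,T]$. So the cubes of side $a$ centered at such points $q'$ lie within distance $O(a)$ of $q+\ker\Xi(t)$, in a ball of radius $O(R)$. Comparing volumes, the number of these $q'$ is
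\[
\lesssim(R/a)^{n-r}=c_1^{-1}(a/\sigma)^r,
\]
with an implied constant independent of $c_1$. If $c_1$ is large, a greedy assignment in a fixed order succeeds. It is measurable in $t$.

\emph{Step 2: prescribing the signal.} We have $K_0z=Hx+F_0v$. Let $F_0^+$ be a right inverse of $F_0$. On any interval, suppose we are given an initial value of $x$, a function $v^\circ$ and a target $y^\circ$. Solve the differential equation in \eqref{mean} with
\begin{equation}\label{track}
v=v^\circ+c,\qquad c=F_0^+(y^\circ-Hx-F_0v^\circ).
\end{equation}
Then $K_0z=y^\circ$. The correction $c$ is linear in the three data, and by Gronwall's inequality it is bounded by a constant times their supremum norms.

\emph{Step 3: the survey.} Divide $(0,\eps]$ into $n$ equal parts. Apply Step 2 with $x(0)=\zeta$, $v^\circ=0$, and $y^\circ=\sigma^{-2}\zeta_ie_1$ on the $i$-th part. This gives $v=\alpha(t)\zeta$ with $|\alpha|\lesssim\sigma^{-2}$. Use $w=\alpha(t)\xi$ on $(0,\eps]$. Then
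\begin{equation}\label{surv}
\E\int_0^\eps|w-w^*|^2dt\lesssim\sigma^2,\qquad x(\eps)=(I+O(\sigma^4))\zeta,
\end{equation}
where the matrix is deterministic. Let $\cE$ be the event that every part contains an informative jump. Its probability is $\beta\asymp\eps^n$. On $\cE$, the first reading in the $i$-th part gives $\zeta'_i=\zeta_i+\sigma^3U_1$, where $U$ is the error of that jump. Let $q'$ be the point of $a\mathbb Z^n$ nearest to $\zeta'$. If $\zeta$ is good, then $q'=q$, and $\zeta'-q'$ has conditional mean $\delta$ given $(\zeta,\mu)$.

\emph{Step 4: the target.} Divide $(\eps,T]$ into $\lceil T/\beta\rceil$ blocks $(t_j,t_{j+1}]$ of equal length $h\le\beta$, with $t_0=\eps$. Divide each block into $n$ equal parts, and let $i(t)$ be the index of the part containing $t$. Let $\tau'$ be the time of the first informative jump after $\eps$, and put $\pi_j=\PP(\tau'>t_j)$. Apply Step 2 on $(\eps,T]$, with $x(\eps)$ from \eqref{surv} and, on block $j$,
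\[
v^\circ(t)=L(t)\big(\pi_j\rho\zeta+(1-\pi_j)q\big),\qquad y^\circ(t)=k_q(t)+\frac\sigma a\,\delta_{i(t)}e_1.
\]
For $\zeta=q+\delta$ with $q\in\mathcal Q$, the correction has the form
\begin{equation}\label{corr}
c(t)=c^0(t;q)+c^1(t)\delta,\qquad|c^0|\lesssim a,\qquad|c^1|\lesssim1.
\end{equation}
The form and the bound on $c^1$ follow from linearity. For $c^0$, note that the data $\big(\Phi(\eps)q,\ sLq,\ \Xi q\big)$ need no correction. Since $|\pi_j-e^{-\lambda t}|\le\lambda(\eps+h)$ on block $j$, our data at $\delta=0$ differ from these by $O(\sigma^4R+a)=O(a)$.

\emph{Step 5: the rule.} Let $y$ be the reading at $\tau'$. Let $\hat q\in\mathcal Q$ minimize $|y-k_{\hat q}(\tau')|_\infty$. Let $\hat\delta$ be the first coordinate of $(a/\sigma)(y-k_{\hat q}(\tau'))$, truncated to $[-2a,2a]$. For $j\ge1$ put
\[
\cE_{ij}=\{\tau'\le t_j,\ i(\tau')=i\},\qquad\beta_{ij}=\PP(\cE_{ij})\ge\lambda e^{-\lambda T}jh/n.
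\]
On block $j$ use $w=w^\circ+w^c$, where
\[
w^\circ(t)=L(t)\big(\one_{\{\tau'>t_j\}}\rho\xi+\one_{\{\tau'\le t_j\}}\hat q\big)
\]
and
\[
w^c(t)=\begin{cases}
\beta^{-1}\one_{\cE\cap\{q'\in\mathcal Q\}}\big(c^0(t;q')+c^1(t)(\zeta'-q')\big),&j=0,\\[3pt]
\sum_{i=1}^n\beta_{ij}^{-1}\one_{\cE_{ij}}\big(n^{-1}c^0(t;\hat q)+\hat\delta\,c^1(t)e_i\big),&j\ge1.
\end{cases}
\]
Only readings from earlier blocks are used. The rule is therefore sequential, and it defines the mean field for every $\zeta$.

Let $\zeta$ be good. We claim that $K_0z=y^\circ$ on $(\eps,T]$. On block $0$, Step 3 gives $\E^0w^\circ=v^\circ$ and $\E^0w^c=c$, so the claim holds there. Suppose it holds up to $t_j$. On $\cE_{ij}$ we then have $|y-k_q(\tau')|_\infty\le3\sigma/2$. Distinct codewords are at least $4\sigma$ apart, so $\hat q=q$. Also $\hat\delta=\delta_i+aU_1$, and no truncation occurs. The error $U_1$ is centered and independent of $(\zeta,\mu)$. Hence $\E^0w^\circ=v^\circ$ and $\E^0w^c=c$ on block $j$, and the claim follows by induction.

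\emph{Step 6: the cost.} For every $\zeta$, good or not, the brackets in $w^c$ are $O(a)$ by \eqref{corr}. Therefore
\[
\E\int_\eps^T|w^c|^2dt\lesssim a^2\Big(\frac h\beta+\sum_{j=1}^{\lceil T/\beta\rceil}\frac1j\Big)\lesssim a^2\ell.
\]
Next compare $w^\circ$ with \eqref{wG}, for $t$ in block $j$. The events $\{\tau<t\}$ and $\{\tau'\le t_j\}$ differ on a set of probability at most $\lambda(\eps+h)$, which is independent of $(\zeta,\xi)$. Off this set, $w^\circ-w^*$ is $0$ or $L(t)(\hat q-\zeta)$. The latter is $O(a)$ if $\zeta$ is good, and $O(R+|\zeta|)$ in any case. By \eqref{bad},
\[
\E\int_\eps^T|w^\circ-w^*|^2dt\lesssim(\eps+h)R^2+a^2+\sigma^2\ell.
\]
Together with \eqref{surv}, this gives $\|w-w^*\|^2\lesssim a^2\ell\lesssim\sigma^{2r/n}\ell^2$. The upper bound follows from \eqref{gapG}.
\end{proof}

We do not know whether a logarithmic factor is necessary in Theorem \ref{rate}.

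\begin{thebibliography}{99}

\bibitem{AM} J. Arabneydi and A. Mahajan, Team-optimal solution of finite number of mean-field coupled LQG subsystems, arXiv:2012.02052.

\bibitem{BK} E. Bayraktar and A. D. Kara, Mean-field control with a common hidden state under decentralized observations, arXiv:2606.19639.

\bibitem{Be} C. Bertucci, Mean field games with incomplete information, arXiv:2205.07703.

\bibitem{Bi} J.-M. Bismut, An example of interaction between information and control: the transparency of a game, IEEE Trans. Automat. Control 18 (1973), 518--522.

\bibitem{CW} B. Chen and G. W. Wornell, Quantization index modulation: a class of provably good methods for digital watermarking and information embedding, IEEE Trans. Inform. Theory 47 (2001), 1423--1443.

\bibitem{JRYZ} Y. Jin, L. Ren, W. Yao and X. Zhang, Linear-quadratic mean field games under heterogeneous erroneous initial information, arXiv:2409.09375.

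\bibitem{MR} N. G. Mankiw and R. Reis, Sticky information versus sticky prices: a proposal to replace the New Keynesian Phillips curve, Quart. J. Econ. 117 (2002), 1295--1328.

\bibitem{MS} S. Mitter and A. Sahai, Information and control: Witsenhausen revisited, in Learning, Control and Hybrid Systems, Springer, 1999, 281--293.

\bibitem{R} R. Radner, Team decision problems, Ann. Math. Statist. 33 (1962), 857--881.

\bibitem{Sa} D. Samet, Iterated expectations and common priors, Games Econom. Behav. 24 (1998), 131--141.

\bibitem{SA} N. R. Sandell and M. Athans, Solution of some nonclassical LQG stochastic decision problems, IEEE Trans. Automat. Control 19 (1974), 108--116.

\bibitem{Sh} C. E. Shannon, Communication in the presence of noise, Proc. IRE 37 (1949), 10--21.

\bibitem{SZ} E. Shmaya and B. Ziliotto, Bayesian learning in mean field games, arXiv:2401.17696.

\bibitem{TM} M. Tang and Q. Meng, Linear-quadratic optimal control problems for mean-field stochastic differential equations with jumps, arXiv:1610.03193.

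\bibitem{Ta} S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations, SIAM J. Control Optim. 42 (2003), 53--75.

\bibitem{Wi} H. S. Witsenhausen, A counterexample in stochastic optimum control, SIAM J. Control 6 (1968), 131--147.

\bibitem{Y} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations, SIAM J. Control Optim. 51 (2013), 2809--2838.

\end{thebibliography}

\end{document}
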